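# SHARP CONVERGENCE BOUNDS FOR FILTERED GAUSS–NEWTON TRUST REGION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trust region Gauss–Newton methods for least squares problems with a bounded Jacobian and a bounded Hessian. The classical theory gives sufficient conditions on the step for global convergence. We prove a converse. It covers every deterministic, memoryless update rule that is invariant under changes of units and orthogonal transformations of the data and whose steps are not too short, used with a standard ratio test. We bound the worst-case number of steps needed to reach a gradient norm $\epsilon$ from above and from below in terms of one function of the rule, where the worst case is over problems and starting radii. In this class, the Cauchy decrease condition is *necessary* as well as sufficient for an $O(\epsilon^{-2})$ bound. We then sharpen the convergence theorem of de Sturler and Kilmer for their method TREGS [*SIAM J. Sci. Comput.*, 33 (2011), pp. 3057–3086]. For their singular value threshold, we raise the guaranteed fraction of the optimal model reduction from order $\epsilon^6$ to the sharp order $\epsilon^2$, and we show that the worst-case number of Jacobian evaluations is of order exactly $\epsilon^{-4}$. Without a threshold, TREGS can fail on a strictly convex quadratic. One change in the selection of spectral components removes the threshold, makes the fraction independent of the problem, and gives the order $\epsilon^{-2}$.

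**Key words.** nonlinear least squares, Gauss–Newton, trust region, Cauchy decrease, truncated SVD, worst-case complexity

**AMS subject classifications.** 65K05, 65F22, 90C30, 90C60

## 1. Introduction

Fitting a parameterized model to measured data leads to the problem

$$\min_{p\in\mathbb R^n}F(p),\qquad F(p)=\tfrac12\|r(p)\|^2, \tag{1.1}$$

where $r(p)\in\mathbb R^m$ is the residual. We write $J$ for its Jacobian, $g=J^Tr$ for the gradient of $F$, and $\|\cdot\|$ for the 2-norm. A trust region Gauss–Newton (GN) method chooses a step $s$ with $\|s\|\le\delta$ and compares the decrease of $F$ with the model reduction

$$R(s)=\tfrac12\|r\|^2-\tfrac12\|r+Js\|^2=-g^Ts-\tfrac12\|Js\|^2 .$$

The Levenberg–Marquardt (LM) step $s_{\rm LM}$ maximizes $R$ over the trust region. When $J$ is ill-conditioned, it can pay to choose the step differently, by keeping, damping, or discarding individual components of the singular value decomposition (SVD).

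The method TREGS of de Sturler and Kilmer [6], developed for diffuse optical tomography, is of this kind. It drops the singular values below a threshold $\tau$ and ranks the other components by a generalized cross validation (GCV) criterion. Its main convergence result [6, Theorem 5.9 and Corollary 5.10] rests on the inequality

$$R(s)\ge\kappa R(s_{\rm LM})\qquad\text{as long as }\|g\|>\epsilon . \tag{1.2}$$

The proof takes $\tau=\epsilon/(2\sqrt{F_0})$, with $F_0=F(p_0)$, and yields a $\kappa$ of order $\epsilon^6$. No bound on the number of steps is given in [6]. Inserting this $\kappa$ in the standard estimate $O(\kappa^{-2}\epsilon^{-2})$ gives $O(\epsilon^{-14})$.

That estimate comes from the Cauchy decrease condition of Powell [15], [5, section 6.3],

$$R(s)\ge\kappa_C\,\|g\|\min\{\delta,\ \|g\|/\|J\|^2\}. \tag{1.3}$$

With a fixed $\kappa_C>0$, it gives $\|g\|\le\epsilon$ within $O(\epsilon^{-2})$ evaluations [9]. The same order holds for LM methods [17, 12]. Lower bounds of this order are known for particular methods [3, 4] and for whole classes of methods [2, 18]. Recent work varies the model Hessians [11], the smoothness assumptions [7], and the radius update [16, 10], while assuming Cauchy decrease or exact subproblem solutions. These results do not determine what happens when an update rule fails (1.3). We know of no earlier converse for a general class of rules, and of no sharp analysis of TREGS.

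We prove three results. All assume that $J$ and $\nabla^2F$ are bounded and that the radius is updated as in section 2.3.

1. For invariant, memoryless rules whose steps are not too short, we bound the worst-case number of steps on both sides by a function $\omega$ that depends only on the linear algebra of the rule (Theorem 4.3). The worst case includes the starting radius. It is finite for all $\epsilon$ exactly when $\omega>0$, and it is $O(\epsilon^{-2})$ exactly when (1.3) holds (Corollary 4.4).
2. For TREGS with $0<\tau\le\epsilon/(2\sqrt{F_0})$, inequality (1.2) holds with $\kappa$ of order $\min\{\epsilon^2,\tau\}$, and $O(\tau^{-2}\epsilon^{-2})$ Jacobian evaluations suffice (Theorem 4.7). Both orders are attained (section 5). The second is attained with three unknowns and any prescribed starting radius.
3. If the set of critical components is suitably enlarged, then (1.2) holds with $\tau=0$ and a problem-independent $\kappa$, and $\sum_k\|g_k\|^2<\infty$ (Theorem 4.8). The resulting order $\epsilon^{-2}$ is the classical one. The point is that a selective filter attains it.

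Several ingredients have precedents. Slow examples that interpolate prescribed data at the iterates were developed by Cartis, Gould, and Toint [3, 4]. Our construction differs in that it starts from a single poor step of an arbitrary rule and reproduces that step indefinitely. Stalling of Newton-type directions near singular Jacobians goes back to Powell [14]; see also [1]. The selection criterion in the third result is borrowed from Dörfler's marking strategy for adaptive finite elements [8].

Section 2 recalls TREGS and shows how it can stall. Section 3 gives the modified update, and section 4 contains the theory. Worst-case examples follow in section 5, and section 6 lists open questions.

## 2. Background and motivation

We make the same assumptions on the problem as [6, section 5.2].

**A1:** $r$ is continuously differentiable, with $\|J(p)\|\le\sigma_+$ for all $p$.

**A2:** $F$ is twice continuously differentiable, with $\|\nabla^2F(p)\|\le H$ for all $p$.

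We also let $\sigma_F\le\sqrt n\,\sigma_+$ be a bound on the Frobenius norm of $J$.

### 2.1. Filtered updates

Let $J=\sum_i\sigma_iu_iv_i^T$ be a reduced SVD with $\sigma_1\ge\sigma_2\ge\dots>0$. Put $b_i=|u_i^Tr|$ and $t_i=b_i/\sigma_i$. Filter factors $\psi_i\in[0,1]$ define a step and its reduction by

$$s=-\sum_i\psi_i\frac{u_i^Tr}{\sigma_i}v_i,\qquad R(s)=\frac12\sum_ib_i^2\psi_i(2-\psi_i). \tag{2.1}$$

Every term of $R$ is nonnegative. The GN step $s_{\rm GN}$ has all $\psi_i=1$. The LM step has $\psi_i^{\rm LM}=\sigma_i^2/(\sigma_i^2+\mu)$ for some $\mu\ge0$, and it satisfies (1.3) with $\kappa_C=1/2$; see [13, Chapter 4].

Moving a distance $\min\{t_i,\Delta\}$ in component $i$ contributes at least

$$\tfrac12b_i\min\{b_i,\sigma_i\Delta\} \tag{2.2}$$

to $R$, because $\psi(2-\psi)\ge\psi$.

### 2.2. The solution update of TREGS

We restate Algorithm SU of [6, section 4.1]. Fix $\nu\in(0,1)$ and put $w=(1-\nu^2)^{1/2}$. The default in [6] is $\nu=0.75$.

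**Algorithm SU**

1. If $\|s_{\rm GN}\|\le\delta$, return $s_{\rm GN}$.
2. Retain the components with $\sigma_i\ge\tau$, and select among them a set $\mathcal I$ of *critical* components.
3. Start from $s=0$ and visit the retained components in order. Add a component in full if this keeps $\|s\|\le\nu\delta$. Skip a noncritical component that fails this test. At the first critical component that fails it, add one *block step*: the maximizer of $R$ over all critical components not yet added, with length at most $(\delta^2-\|s\|^2)^{1/2}$.
4. Add the skipped component with the largest $b_i$, and then the other skipped components in order, each as far as $\psi_i\le1$ and $\|s\|\le\delta$ allow.

The GCV selection is $\mathcal I=\{i:b_i>c\}$. The cut-off $c$ is chosen among the retained values $b_i$ to minimize

$$\frac{\big(\|r\|^2-\sum_{i\in\mathcal I}b_i^2\big)^{1/2}}{m-|\mathcal I|}. \tag{2.3}$$

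Thus a nonempty $\mathcal I$ contains every retained component with the largest $b_i$, and $\mathcal I$ never contains one with the smallest $b_i$.

The length available to a block step is at least $w\delta$. If $\mathcal I=\emptyset$, the same is true for the first component treated in step 4.

### 2.3. Trust region algorithm

A *trial* computes a step $s$ for the current radius $\delta$, along with the ratio $\rho=(F(p)-F(p+s))/R(s)$. We fix $0<\eta_1<\frac12<\eta_2<1$; the values in [6] are $0.01$ and $0.9$. If $\rho<\eta_1$, the trial is rejected and $\delta$ is halved. If $\eta_1\le\rho<\eta_2$, it is accepted and $\delta$ is kept. If $\rho\ge\eta_2$, the trial is *very successful*, and we consider two variants.

**Variant B** (the basic method [5]). Accept the step and double $\delta$.

**Variant D** (the method of [6]). If $s=s_{\rm GN}$, accept it. Otherwise save $s$, double $\delta$, and make a new trial at the same point. If that trial is rejected, accept the saved step.

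We use variant D only with rules that return $s_{\rm GN}$ whenever it fits, so the doubling always ends. TREGS is Algorithm SU with variant D. The accepted points are $p_0,p_1,\dots$, and each costs one Jacobian evaluation. The method stops if $g=0$.

By A2, $F(p)-F(p+s)\ge-g^Ts-\frac H2\|s\|^2\ge R(s)-\frac H2\|s\|^2$. Hence

$$\rho<\eta_2\quad\Longrightarrow\quad R(s)<\Lambda\|s\|^2,\qquad\Lambda=\frac{H}{2(1-\eta_2)}. \tag{2.4}$$

### 2.4. The threshold cannot be dropped

In [6], the threshold is regarded mainly as a device for the proof. However, TREGS with $\tau=0$ can fail. Take

$$r(x,y)=\big(x,\ \sqrt{1+y^2}\big)^T,\qquad F=\tfrac12(1+x^2+y^2).$$

Let $\nu<x_0\le1$, $0<y_0\le1/4$, and $\delta_0\le1$, with $y_0/\delta_0$ irrational.

At a point $(x_0,y)$ with $y\ne0$, the singular vectors are the coordinate axes. We have $b_x=t_x=x_0<b_y$ and $t_y=(1+y^2)/|y|\ge2$. For $\delta\le1$, the $x$ component is noncritical and fails the test in step 3. The $y$ component therefore receives the whole radius, whether or not it is critical.

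Such a trial is rejected if $\delta\ge2|y|$. So $|y_k|$ decreases, and the radius never exceeds $1$. Moreover, $y_k-y_0$ is a rational multiple of $\delta_0$, so $y_k\neq0$. By induction, $x_k=x_0$ and $\|g_k\|\ge x_0$ for all $k$.

## 3. A solution update without a threshold

The failure above occurs because $b_i$ measures the reduction available from a step of unlimited length. Inside a small trust region, little of that reduction may be attainable. We therefore also mark the components that matter at the current radius. Fix $\theta\in(0,1]$.

**Algorithm SU-M**

1. Compute the contributions $d_i=\frac12b_i^2\psi_i^{\rm LM}(2-\psi_i^{\rm LM})$ to $R(s_{\rm LM})$.
2. Choose a smallest set $\mathcal D$ with $\sum_{i\in\mathcal D}d_i\ge\theta R(s_{\rm LM})$.
3. Run Algorithm SU with $\tau=0$ and with $\mathcal I\cup\mathcal D$ as the critical set.

The extra work is one scalar equation for $\mu$ and one sort. No further evaluation of $r$ or $J$ is needed, and every component selected by GCV remains critical.

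## 4. Theory

We first treat general update rules. TREGS requires a separate argument, because a fixed threshold $\tau>0$ depends on the units of the problem.

### 4.1. General update rules

Fix $m$ and $n$. A *configuration* is a triple $(J,r,\delta)$ with $g=J^Tr\ne0$ and $\delta>0$. An *update rule* is a map $s=\mathcal S(J,r,\delta)$ on configurations that meets three requirements.

**S1:** $\|s\|\le\delta$ and $R(s)>0$.

**S2:** $\mathcal S(\lambda_1\lambda_2^{-1}QJ,\ \lambda_1Qr,\ \lambda_2\delta)=\lambda_2\mathcal S(J,r,\delta)$ for all $\lambda_1,\lambda_2>0$ and all orthogonal $Q$.

**S3:** $\|s\|\ge c_0\min\{\delta,\|g\|/\|J\|^2\}$ for a constant $c_0\in(0,1]$.

No continuity is required, and S3 restricts only the length of the step. The Cauchy point, the dogleg step, the LM step, and the two filters of section 5.1 all qualify, with $c_0=1$. For rules that use an SVD, we take the right singular vectors to be a fixed function of $J^TJ/\|J\|^2$.

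To each configuration we attach a relative reduction and a relative gradient,

$$q=\frac{R(s)}{\|r\|^2}\in(0,\tfrac12],\qquad\chi=\frac{\|g\|}{\|r\|\max\{\|J\|,\ \sqrt{R(s)}/\|s\|\}}\in(0,1].$$

Both are unchanged by the transformations in S2. Define the nondecreasing function

$$\omega(\xi)=\inf\{q:\ \chi\ge\xi\},\qquad\xi>0, \tag{4.1}$$

where the infimum is over configurations and $\inf\emptyset=\infty$.

Let $\mathcal P$ be the class of problems that satisfy A1 and A2 with $\sigma_+=H=1$ and have $\|r(p_0)\|\le1$. By S2, this is only a choice of units. Rescaling a general problem into $\mathcal P$ replaces $\epsilon$ by $\epsilon/(\|r(p_0)\|\max\{\sigma_+,\sqrt H\})$.

Let $N(\epsilon)$ be the supremum, over $\mathcal P$ and over $\delta_0>0$, of the number of steps accepted before the first iterate with $\|g\|\le\epsilon$. A run that never reaches such an iterate counts as $\infty$. In variant B we do not count an initial run of very successful trials with $\delta<1$. That run only enlarges a small starting radius, and if it occurs it has at most $\lceil\log_2(1/\delta_0)\rceil$ steps.

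Put $M=\max\{1/(2(1-\eta_2)),\ c_0^{-2}\}$.

**Lemma 4.1.** *For a problem in $\mathcal P$ and either variant, let $s$ be a counted step accepted at $p_k$. Then, for some $j\le k$,*

$$R(s)\ge\frac{c_0^2}{4}W_j,\qquad W_j=\|r_j\|^2\,\omega\!\left(\frac{\|g_j\|}{\sqrt M\,\|r_j\|}\right).$$

*Proof.* Call a trial *tight* if $R(s)\le M\|s\|^2$. A tight trial at $p_j$ has $\chi\ge\|g_j\|/(\sqrt M\|r_j\|)$, so its reduction is at least $W_j$. This proves the lemma when the accepted step is tight.

By (2.4), a trial with $\rho<\eta_2$ is tight. A trial with $\|s\|\ge c_0\|g\|/\|J\|^2$ is also tight, since then $R(s)\le\|g\|\|s\|\le\|s\|^2/c_0$. This includes $s_{\rm GN}$, because $g=-J^TJs_{\rm GN}$. Hence a trial that is not tight is very successful and is not the GN step. By S3, it satisfies

$$\|s\|\ge c_0\delta,\qquad R(s)>Mc_0^2\delta^2\ge\delta^2. \tag{4.2}$$

As $R(s)\le\frac12$, its radius is less than $1$.

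Suppose that the accepted step has radius $\delta$ and is not tight. We claim that a tight trial with radius $\delta'\le2\delta$ was made at some $p_j$ with $j\le k$.

In variant D, the step was accepted because the trial with radius $2\delta$ was rejected, and that trial is tight. In variant B, some earlier trial is tight, since otherwise the step would belong to the uncounted initial run. Take the last such trial. It at most halves the radius, and the trials after it only increase the radius. This proves the claim.

Now $W_j\le M\delta'^2\le4M\delta^2<4R(s)/c_0^2$ by (4.2). $\square$

The next lemma is the key to the converse. It shows that any configuration can be repeated forever, with bounds on the problem that do not depend on the configuration.

**Lemma 4.2.** *There is an absolute constant $K\ge1$ with the following property. For every update rule and every configuration, with values $q$ and $\chi$, there are a problem in $\mathcal P$ and a starting radius for which every trial has $\rho=\frac12$ and*

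$$\|r_k\|^2=(1-q)^k,\qquad\|g_k\|=(1-q)^k\chi/K,\qquad k\ge0 .$$

*Proof.* By S2, we may assume that $\|r\|=1$ and $\max\{\|J\|,\sqrt{R(s)}/\|s\|\}=1$. Put $\ell=\|s\|$ and $e=s/\ell$. Then $\|g\|=\chi$, $\|J\|\le1$, and $R(s)=q\le\ell^2$. Define

$$\beta=-g^Te,\qquad\alpha=-\frac{\log(1-q)}{2\ell}.$$

We have $\beta\ell=q+\frac12\|Js\|^2$, so $q\le\beta\ell\le\frac32\ell^2$. Since $\|r+Js\|<1$, we also have $\beta\ell\le\|Js\|\le2$. Finally, $q\le\frac12$ gives $\alpha\ell\le q$. Therefore

$$0<\alpha\le\beta\le\min\{1,\ 3\ell/2,\ 2/\ell\}. \tag{4.3}$$

Let $h(t)=t$ for $t\ge0$ and $h(t)=\tanh t$ for $t<0$. This function is $C^2$. Set

$$\varphi(t)=-\alpha h(t)-(\beta-\alpha)\frac{\ell}{2\pi}\sin\frac{2\pi t}{\ell}.$$

By (4.3), $\varphi\le1+1/\pi$, $|\varphi'|\le1$, and $|\varphi''|\le1+3\pi$ on $\mathbb R$. For integers $k\ge0$,

$$\exp\varphi(k\ell)=(1-q)^{k/2},\qquad\varphi'(k\ell)=-\beta .$$

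The vector $a=Je+\beta r$ is the part of $Je$ orthogonal to $r$. So the skew-symmetric matrix $\Omega=ar^T-ra^T$ satisfies $\Omega r=a$ and $\|\Omega\|\le1$. Write $p=te+z$ with $z\perp e$, and define

$$\hat r(p)=\exp(\varphi(t))\,\exp(t\Omega)\left(r+\frac{Jz}{\sqrt{1+\|z\|^2}}\right). \tag{4.4}$$

Each of the three factors is bounded, along with its first two derivatives, by an absolute constant. Hence there is an absolute $K\ge1$ such that the Jacobian $\hat J$ and the objective $\hat F$ of (4.4) satisfy $\|\hat J\|\le K$ and $\|\nabla^2\hat F\|\le K^2$ everywhere.

Let $Q_k=\exp(k\ell\Omega)$, which is orthogonal. At $p=ks$, the derivative of $\hat r$ in the direction $e$ is

$$(1-q)^{k/2}Q_k(-\beta r+\Omega r)=(1-q)^{k/2}Q_kJe .$$

In a direction $z\perp e$, it is $(1-q)^{k/2}Q_kJz$. Thus

$$\hat r(ks)=(1-q)^{k/2}Q_kr,\qquad\hat J(ks)=(1-q)^{k/2}Q_kJ .$$

By S2, the rule returns $s$ at $ks$ for the radius $\delta$. The model reduction is $(1-q)^kq$, and the actual reduction is half of that. So the step is accepted and the radius is kept. Starting from $0$, the iterates are $ks$, with gradients $(1-q)^kg$.

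The problem $p\mapsto\hat r(p/K)$, with $p_0=0$, lies in $\mathcal P$. By S2, it has the stated properties for the starting radius $K\delta$. $\square$

We can now bound $N$ from both sides.

**Theorem 4.3.** *Let the update rule satisfy S1–S3. For either variant and all $\epsilon>0$,*

$$\frac{1}{2\,\omega(3K\epsilon)}\ \le\ N(\epsilon)\ \le\ \frac{8}{\eta_1c_0^2}\sum_{i\ge0}\frac{1}{\omega(2^i\epsilon/\sqrt M)} . \tag{4.5}$$

*Only terms with $2^i\epsilon\le\sqrt M$ can be nonzero. If the method also stops by the discrepancy test $\|r\|\le\frac12$, then (4.5) holds with the sum replaced by its first term.*

*Proof.* Apply Lemma 4.2 to any configuration with $\chi\ge3K\epsilon$. For $0\le k\le1/(2q)$, we have $(1-q)^k\ge\frac12$. So $\|g_k\|>\epsilon$ and $\|r_k\|>\frac12$ for these $k$, and $N(\epsilon)\ge1/(2q)$. Taking the infimum over $q$ gives the lower bound.

For the upper bound we may assume that $\omega(\epsilon/\sqrt M)>0$. At an iterate $p_k$ with $\|g_k\|>\epsilon$, a rejected trial is tight, so $M\delta^2\ge W_k>0$. Hence some step is eventually accepted.

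Assign each counted step to the level $i$ with $2^{-i-1}<\|r_j\|\le2^{-i}$, where $j$ is given by Lemma 4.1. A step at level $i$ starts with $F\le4^{-i}/2$, and it decreases $F$ by at least

$$\eta_1R(s)\ge\eta_1c_0^2\,4^{-i-2}\,\omega(2^i\epsilon/\sqrt M).$$

Since $F$ is nonnegative and decreases monotonically, level $i$ contains at most $8/(\eta_1c_0^2\,\omega(2^i\epsilon/\sqrt M))$ steps. With the discrepancy test, only level $0$ occurs. Finally, $\omega(\xi)=\infty$ for $\xi>1$. $\square$

**Corollary 4.4.** *Let the update rule satisfy S1–S3, and consider either variant.*

(a) *$N(\epsilon)$ is finite for all $\epsilon>0$ if and only if $\omega(\xi)>0$ for all $\xi>0$.*

(b) *Let $\gamma>0$. Then $N(\epsilon)\le C\epsilon^{-\gamma}$ on $(0,1]$ for some $C$ if and only if $\omega(\xi)\ge c\,\xi^\gamma$ on $(0,1]$ for some $c>0$.*

(c) *$N(\epsilon)\le C\epsilon^{-2}$ on $(0,1]$ for some $C$ if and only if the Cauchy condition (1.3) holds for all configurations with some $\kappa_C>0$.*

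(d) *If $m\ge2$ and $3K\epsilon\le c_0$, then $N(\epsilon)\ge c_0^2/(9K^2\epsilon^2)$.*

*Proof.* Parts (a) and (b) follow from (4.5), in (b) by summing a geometric series.

By (b), the bound in (c) is equivalent to $q\ge c\chi^2$ for all configurations. Written out, this says

$$R(s)\ge\min\{c\,\|g\|^2/\|J\|^2,\ \sqrt c\,\|g\|\,\|s\|\}. \tag{4.6}$$

By S3, (4.6) implies (1.3) with $\kappa_C=\min\{c,\ c_0\sqrt c\}$. Since $\|s\|\le\delta$, (1.3) implies (4.6) with $c=\min\{\kappa_C,\kappa_C^2\}$.

For (d), let $b=3K\epsilon/c_0$ and $\delta=1$. Let $J_{11}=1$ be the only nonzero entry of $J$, and let $r=(b,\sqrt{1-b^2},0,\dots,0)^T$. Then $q\le b^2/2$ and $\|s\|\ge c_0b$, so $\chi\ge c_0b=3K\epsilon$. Now apply (4.5). $\square$

The lower bounds use only that a trial with $\rho=\frac12$ is accepted with an unchanged radius. They therefore hold for every radius update with that property. The residuals (4.4) also have uniformly bounded second derivatives, so the lower bounds persist for problems with Lipschitz continuous Jacobians.

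### 4.2. Convergence of TREGS

We begin with a lemma that converts a bound on the model reduction into a bound for a whole iteration.

**Lemma 4.5.** *Assume A2 and use variant D. Suppose that, at the current iterate, $R(s)\ge a\min\{\delta,d\}$ for every radius $\delta$, where $a,d>0$. Then a step is accepted after finitely many trials, and it decreases $F$ by at least $\frac12\eta_1a\min\{d,a/\Lambda\}$.*

*Proof.* By (2.4), a trial with $\delta\le d$ and $\rho<\eta_2$ has $\delta>a/\Lambda$. So the halving ends. Let $s$ be the accepted step and $\delta$ its radius.

If $s=s_{\rm GN}$, then the same step is returned for all larger radii, so $R(s)\ge ad$. If $2\delta\ge d$, then $R(s)\ge ad/2$. In the remaining case, the trial with radius $\delta$ or the trial with radius $2\delta$ had $\rho<\eta_2$. Hence $2\delta>a/\Lambda$, and $R(s)\ge a\delta\ge a^2/(2\Lambda)$.

In each case $F$ decreases by at least $\eta_1R(s)$. $\square$

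The proof in [6] compares the filter factors of Algorithm SU with those of several LM steps. We obtain a stronger bound from a single component.

**Lemma 4.6.** *Suppose that some component is retained, and let $B=\max\{b_i:\sigma_i\ge\tau\}$. The step of Algorithm SU satisfies*

$$R(s)\ge\tfrac12B\min\{B,\ w\tau\delta\}.$$

*Proof.* If a component with $b_i=B$ is included in full, then $R(s)\ge B^2/2$. Suppose that none is.

If $\mathcal I\ne\emptyset$, then such a component is critical and belongs to the block step. The block step maximizes $R$ over a ball of radius at least $w\delta$. It therefore does at least as well as a move of length $\min\{t_i,w\delta\}$ in that component alone.

If $\mathcal I=\emptyset$, then step 4 begins with a component that has $b_i=B$, and moves at least $\min\{t_i,w\delta\}$ in it.

In both cases, (2.2) and $\sigma_i\ge\tau$ give the bound. $\square$

**Theorem 4.7.** *Assume A1 and A2, and let $0<\tau\le\epsilon/(2\sqrt{F_0})$. At every TREGS iterate with $\|g\|>\epsilon$, and for every radius, (1.2) holds with*

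$$\kappa=\min\left\{\frac{\epsilon^2}{4F_0\sigma_F^2},\ \frac{w\tau}{\sqrt8\,\sigma_F}\right\}. \tag{4.7}$$

*For every starting radius, the number of steps accepted before $\|g\|\le\epsilon$ is at most*

$$\frac{8F_0\sigma_F^2}{\eta_1\epsilon^2}\max\left\{1,\ \frac{H}{(1-\eta_2)w^2\tau^2}\right\}. \tag{4.8}$$

*Proof.* The discarded components contribute at most $\tau^2\|r\|^2\le2F_0\tau^2\le\epsilon^2/2$ to $\|g\|^2=\sum_i\sigma_i^2b_i^2$. So some component is retained, and

$$B^2\sigma_F^2\ \ge\sum_{\sigma_i\ge\tau}\sigma_i^2b_i^2\ \ge\ \tfrac12\|g\|^2. \tag{4.9}$$

Lemma 4.6 now gives

$$R(s)\ge\min\left\{\frac{\epsilon^2}{4\sigma_F^2},\ \frac{w\tau}{\sqrt8\,\sigma_F}\|g\|\delta\right\}.$$

Since $R(s_{\rm LM})\le\min\{F_0,\|g\|\delta\}$, this proves (4.7).

Next, apply Lemma 4.5 with $a=w\tau B/2$ and $d=B/(w\tau)$. By (4.9), each accepted step decreases $F$ by at least

$$\frac{\eta_1B^2}{4}\min\left\{1,\frac{w^2\tau^2}{2\Lambda}\right\}\ \ge\ \frac{\eta_1\epsilon^2}{8\sigma_F^2}\min\left\{1,\frac{w^2\tau^2}{2\Lambda}\right\}.$$

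The total decrease is at most $F_0$, which gives (4.8). $\square$

For the threshold $\tau=\epsilon/(2\sqrt{F_0})$ of [6], the fraction (4.7) is of order $\epsilon^2$ and the bound (4.8) is of order $\epsilon^{-4}$.

Function evaluations cost at most a logarithmic factor more, provided repeated trial points are not evaluated again. Indeed, a rejected trial has $\Lambda\delta^2>a\min\{\delta,d\}$. So, for small $\epsilon$, the radius stays above $\min\{\delta_0,c\tau\epsilon\}$, where $c>0$ does not depend on $\tau$ or $\epsilon$. For $\delta\ge\sqrt{2F_0}/(\nu\tau)$, all retained components pass the test in step 3, and at most two different steps can be returned. For fixed $\delta_0$ and fixed problem bounds, each iterate thus has $O(\log(1/(\tau\epsilon)))$ distinct trial points.

### 4.3. Convergence without a threshold

Marking removes the dependence of $\kappa$ on the tolerance, the dimension, and the problem bounds.

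**Theorem 4.8.** *For every configuration, Algorithm SU-M satisfies $R(s)\ge w\theta R(s_{\rm LM})$. Under A1 and A2, its iterates with variant D satisfy, for every starting point and radius,*

$$\sum_{k\ge0}\|g_k\|^2\le\frac{4F_0}{\eta_1w\theta}\max\left\{\sigma_+^2,\ \frac{H}{(1-\eta_2)w\theta}\right\}. \tag{4.10}$$

*In particular, either the method stops at a critical point or $g_k\to0$, and only $O(\epsilon^{-2})$ iterates have $\|g_k\|>\epsilon$.*

*Proof.* The first claim is clear if $s=s_{\rm GN}$. Otherwise, split $\mathcal D$ into the set $\mathcal D_1$ of components that pass the test in step 3 and the set $\mathcal D_2$ of components in the block step. Each $i\in\mathcal D_1$ contributes $b_i^2/2\ge d_i$.

If $\mathcal D_2\neq\emptyset$, consider the step with factors $w\psi_i^{\rm LM}$ on $\mathcal D_2$ and zero elsewhere. Its length is at most $w\delta$, so it is feasible for the block step. Since $w\psi(2-w\psi)\ge w\psi(2-\psi)$, the block step contributes at least $w\sum_{i\in\mathcal D_2}d_i$. Altogether,

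$$R(s)\ge w\sum_{i\in\mathcal D}d_i\ge w\theta R(s_{\rm LM}).$$

By (1.3) for the LM step, Lemma 4.5 applies with $a=w\theta\|g_k\|/2$ and $d=\|g_k\|/\sigma_+^2$. It gives

$$F(p_k)-F(p_{k+1})\ge\frac{\eta_1w\theta}{4}\min\left\{\frac1{\sigma_+^2},\frac{w\theta}{2\Lambda}\right\}\|g_k\|^2 .$$

Summing over $k$ proves (4.10). $\square$

For $\nu=0.75$ and $\theta=0.5$, the fraction is $w\theta>0.33$. Because Algorithm SU-M satisfies (1.3), the classical estimate [9] also applies to it with variant B and gives $O(\epsilon^{-2})$ function and Jacobian evaluations.

## 5. Worst-case examples

We first apply Theorem 4.3 to two simple filters. Then we show that both parts of Theorem 4.7 are sharp in $\epsilon$ and $\tau$.

### 5.1. Scaled and truncated Gauss–Newton steps

Section 3 of [6] argues informally that uniform damping and ordered truncation are ineffective for ill-conditioned Jacobians. For their trust region versions, a $2\times2$ calculation now shows that $N(\epsilon)=\infty$ for all small $\epsilon$.

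First, let $s=\min\{1,\delta/\|s_{\rm GN}\|\}\,s_{\rm GN}$. Take $J=\mathrm{diag}(1,\delta)$ and $r=(1,1)^T$, with $\delta<1$. Then $\|s\|=\delta$ and $R(s)\le-g^Ts\le2\delta^2$. So $\chi\ge\frac12$ and $q\le\delta^2$. Letting $\delta\to0$ gives $\omega(\frac12)=0$.

Second, add components in order of decreasing singular value until the boundary is reached. This is the rule MTSVD of [6]. Take $J=\mathrm{diag}(1,\frac12)$ and $r=(2\delta,1)^T$, with $\delta\le\frac12$. Then $s=(-\delta,0)^T$ and $R(s)=\frac32\delta^2$. So $\chi\ge\frac14$ and $q\le\frac32\delta^2$, which gives $\omega(\frac14)=0$.

### 5.2. The fraction of the optimal reduction

Let $0<\tau\le\epsilon\le\frac14$. Take $J=\mathrm{diag}(1,\tau/2)$, $r=(2\epsilon,1)^T$, and $\delta=1/\tau$. The GN step does not fit, and Algorithm SU discards the second component. So $R(s)\le2\epsilon^2$. The feasible step $(0,-\delta)^T$ has reduction $3/8$. Hence $R(s)/R(s_{\rm LM})\le16\epsilon^2/3$.

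Next take $J=\mathrm{diag}(1,\tau)$, $r=(2\epsilon,3\epsilon)^T$, and $\delta<2\epsilon$. The first component is noncritical and is skipped. So $s=(0,-\delta)^T$ and $R(s)\le3\epsilon\tau\delta$. The step $(-\delta,0)^T$ has reduction at least $\epsilon\delta$. Hence $R(s)/R(s_{\rm LM})\le3\tau$.

In both examples $\|g\|\ge2\epsilon$, while $J$ and $r$ are bounded by absolute constants. The order $\min\{\epsilon^2,\tau\}$ in (4.7) therefore cannot be improved.

### 5.3. The number of steps

Our last example sustains the behavior just seen. Unlike Lemma 4.2, it works for any prescribed starting radius.

**Theorem 5.1.** *Fix $\nu$, $\eta_1$, $\eta_2$, and $\delta_0$, and put $A=30/w^2$. There is an $\epsilon_0>0$ such that, whenever $0<\sigma\le\epsilon\le\epsilon_0$, there is a smooth problem with $n=3$, $m=6$, and*

$$F_0\le3,\qquad\sigma_F^2\le A+2,\qquad H\le6A,$$

*on which TREGS, with any threshold $\tau\in[0,\sigma]$, accepts at least $1/(2w^2\sigma^2\epsilon^2)$ steps before $\|g\|\le\epsilon$.*

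*Proof.* All estimates below hold for sufficiently small $\epsilon$, uniformly in $\sigma\le\epsilon$. Put $G=10\sigma\epsilon$. Choose $\delta=2^{-i}\delta_0$, with an integer $i\ge0$, such that $6\sigma\epsilon\le A\delta<12\sigma\epsilon$. Define

$$f(y)=\frac G2\left(y+\frac{\delta}{2\pi}\sin\frac{2\pi y}{\delta}\right).$$

Then $0\le f'\le G$ and $|f''|\le\pi G/\delta\le5\pi A/3$. For integers $k$, we have $f(k\delta)=kG\delta/2$ and $f'(k\delta)=G$. Let

$$r(x,y,z)=\Big(x,\ \cos2\sigma y,\ \sin2\sigma y,\ \sqrt{3-2\sin f(y)},\ \sigma z,\ \sqrt{1+(A-\sigma^2)z^2}\Big)^T,$$

and start at $p_0=(2\epsilon,0,-\delta)$. The objective is

$$F=\tfrac52+\tfrac12x^2-\sin f(y)+\tfrac12Az^2 .$$

The three columns of $J$ are orthogonal, with squared norms at most $1$, $4\sigma^2+G^2$, and $A$. The stated bounds on $F_0$, $\sigma_F$, and $H$ follow.

*The spectral data.* Consider a point $(2\epsilon,k\delta,z)$ with $0\le kG\delta/2\le1$ and $z\in\{-\delta,0\}$. The singular values are the column norms, and

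$$\sigma_x=1,\qquad2\sigma\le\sigma_y=2\sigma(1+O(\epsilon^2)),\qquad\sigma\le\sigma_z=\sigma(1+O(\epsilon^2)).$$

They are distinct, and all are retained. Dividing each gradient component by its singular value gives

$$b_x=t_x=2\epsilon,\qquad2.5\epsilon\le b_y\le5\epsilon,\qquad1\le t_y\le2.5\epsilon/\sigma .$$

If $z=-\delta$, then $5.5\epsilon\le b_z\le12\epsilon$ and $t_z\ge1$. If $z=0$, then $b_z=0$.

Since $\|r\|^2\ge3$, the quotient (2.3) equals $(\|r\|-O(\epsilon^2))/(6-|\mathcal I|)$. Its minimizer is $\mathcal I=\emptyset$. Consequently, for a radius $\delta'$ with $\nu\delta'<2\epsilon$, no nonzero component passes the test in step 3, and the component with the largest $b_i$ receives the whole radius.

*The first iteration.* We show that every trial at $p_0$ with radius $\delta'\ge2\delta$ is rejected. If $\nu\delta'<2\epsilon$, the step changes only $z$, from $-\delta$ to $\delta'-\delta\ge\delta$. So $F$ does not decrease.

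If $\nu\delta'\ge2\epsilon$, the step increases $z$ by some $\zeta\ge\min\{t_z,w\delta'\}\ge2w\epsilon$, because $b_z$ is largest. As $\zeta\ge4\delta$, the $z$ term of $F$ grows by

$$\tfrac12A(\zeta^2-2\zeta\delta)\ge\tfrac14A\zeta^2\ge30\epsilon^2 .$$

The $x$ term decreases by at most $2\epsilon^2$, and the $y$ term by at most $Gt_y\le25\epsilon^2$. Again the trial is rejected.

Thus the radius is halved until it equals $\delta$. The step then moves $z$ to $0$, with

$$\rho=\frac{A\delta^2/2}{A\delta^2-\sigma_z^2\delta^2/2}=\tfrac12+O(\epsilon^2).$$

It is accepted, and the radius is kept.

*The later iterations.* At $(2\epsilon,k\delta,0)$, with $f_k=kG\delta/2\le1$, the largest $b_i$ is $b_y$. The step increases $y$ by $\delta$, with

$$\rho=\frac{\sin(f_k+G\delta/2)-\sin f_k}{G\delta\cos f_k-\sigma_y^2\delta^2/2}=\tfrac12+O(\epsilon^2).$$

It is again accepted with an unchanged radius. Throughout, $x=2\epsilon$, so $\|g\|\ge2\epsilon$. The number of these steps is at least

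$$\frac{2}{G\delta}>\frac{A}{60\sigma^2\epsilon^2}=\frac1{2w^2\sigma^2\epsilon^2}.\qquad\square$$

Taking $\sigma=\tau$ shows that the order $\tau^{-2}\epsilon^{-2}$ in (4.8) is exact. Taking $\sigma=\epsilon$ gives the lower bound $1/(2w^2\epsilon^4)$ for every $\tau\le\epsilon$, which includes the threshold $\epsilon/(2\sqrt{F_0})$ of [6].

## 6. Conclusions and future work

For update rules that satisfy S1–S3, the worst case of a trust region GN method is governed by its worst single steps, because every such step can be repeated. In this class, an $O(\epsilon^{-2})$ bound that is uniform over problems and starting radii is equivalent to Cauchy decrease. TREGS, with the threshold used in its original proof, has worst-case order $\epsilon^{-4}$, and a smaller threshold makes the worst case larger. Marking enough components to carry a fixed part of the LM reduction restores the order $\epsilon^{-2}$.

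These are worst-case statements, and they do not conflict with the good performance of TREGS reported in [6]. We have not tested Algorithm SU-M numerically, and a comparison on tomographic data would be useful. We also leave open whether the general converse holds when the starting radius is prescribed, when the rule uses earlier iterates, or when the Hessians are required to be uniformly Lipschitz continuous.

## References

[1] R. H. Byrd, M. Marazzi, and J. Nocedal, *On the convergence of Newton iterations to non-stationary points*, Math. Program., 99 (2004), pp. 127–148.

[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points* I, Math. Program., 184 (2020), pp. 71–120.

[3] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.

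[4] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization*, arXiv:1709.07180, 2017.

[5] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[6] E. de Sturler and M. E. Kilmer, *A regularized Gauss–Newton trust region approach to imaging in diffuse optical tomography*, SIAM J. Sci. Comput., 33 (2011), pp. 3057–3086.

[7] Y. Diouane, M. L. Habiboullah, A. Khouna, and D. Orban, *Complexity analysis of trust-region methods under $(\alpha,L_0,L_1)$-smoothness*, arXiv:2609.33238, 2026.

[8] W. Dörfler, *A convergent adaptive algorithm for Poisson's equation*, SIAM J. Numer. Anal., 33 (1996), pp. 1106–1124.

[9] S. Gratton, A. Sartenaer, and Ph. L. Toint, *Recursive trust-region methods for multiscale nonlinear optimization*, SIAM J. Optim., 19 (2008), pp. 414–444.

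[10] Y. Jiang, N. Marumo, B. Jiang, and A. Takeda, *The price of adaptivity for trust region methods in nonconvex optimization*, arXiv:2612.08428, 2026.

[11] G. Leconte and D. Orban, *Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization*, arXiv:2312.15151, 2023.

[12] N. Marumo, T. Okuno, and A. Takeda, *Accelerated-gradient-based generalized Levenberg–Marquardt method with oracle complexity bound and local quadratic convergence*, arXiv:2204.12016, 2022.

[13] J. Nocedal and S. J. Wright, *Numerical Optimization*, Springer, New York, 1999.

[14] M. J. D. Powell, *A hybrid method for nonlinear equations*, in Numerical Methods for Nonlinear Algebraic Equations, P. Rabinowitz, ed., Gordon and Breach, London, 1970, pp. 87–114.

[15] M. J. D. Powell, *Convergence properties of a class of minimization algorithms*, in Nonlinear Programming 2, Academic Press, New York, 1975, pp. 1–27.

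[16] J. Rieussec and F. Bastin, *Structural conditions on trust-region radius updates. Part I: First-order convergence and complexity*, arXiv:2606.30202, 2026.

[17] K. Ueda and N. Yamashita, *On a global complexity bound of the Levenberg–Marquardt method*, J. Optim. Theory Appl., 147 (2010), pp. 443–453.

[18] N. Yudin and A. Gasnikov, *Optimal Gauss–Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355, 2026.
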